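# Ties after Rounding in Dependent Dirichlet Process Priors of Critical Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integrating an unobserved covariate out of a dependent Dirichlet process yields a prior on continuous distributions, under which observations never tie. This article asks what becomes of the ties when observations are rounded to a precision $\epsilon$. We answer the question as $\epsilon\to0$ for Gaussian locations of Matérn type, continuous weights and a bounded, continuous covariate density. We treat all the critical cases, meaning those left between the classical conditions for a density and for a lower-dimensional carrier. Given the realized distribution, the probability of an $m$-fold tie is asymptotically a deterministic multiple of an integrated power sum of the stick-breaking weights, and the heights of the histogram obey a limit law. For Whittle's covariance with scalar covariate and response, the heights have order $\sqrt{\log(1/\epsilon)}$. Their law comes from a Riccati equation of fractional order $1/2$, which we trace to super-Brownian motion with a point catalyst. With bivariate covariate and response, the order is $\log\log(1/\epsilon)$ and the law is a gamma mixture.

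Key Words: Catalytic branching; latent covariate; Matérn covariance; nonparametric Bayesian analysis; occupation measure; species sampling.

## 1 Introduction

A sample from a Dirichlet process contains ties. Given the weights $p_1,p_2,\ldots$, the chance that $m$ observations coincide is $\sum_i p_i^m$. This feature is welcome in a model for clustering and unwelcome when the unknown distribution is believed to be continuous. MacEachern (2000, Section 5) removes it with a dependent Dirichlet process $F_x$. The covariate is left unobserved and given a continuous distribution $G$. Under mild conditions, $F=\int F_x\,dG(x)$ then has no atoms, although no smoothing kernel and no tree of partitions has been introduced.

Recorded data have finite precision, and rounding brings ties back. Three questions about the realized $F$ follow.

1. How likely are $m$ rounded observations to tie, and do the ties still reflect the Dirichlet weights?
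2. What does a fine histogram of $F$ look like?
3. How many distinct values does a large rounded sample contain?

Take a covariate in $\mathcal R^k$, a response in $\mathcal R^d$, and locations that are Matérn fields of smoothness $\nu$. Then $F$ is a mixture of occupation measures, and classical theory (Berman, 1969; Geman and Horowitz, 1980) sorts most models into two kinds. In the first, $F$ has a density and the histogram converges to it. Berman's integral criterion gives this when $d\min(\nu,1)<k$, and when $\nu=1$ and $d=k\ge3$. The area formula gives it when $\nu>1$ and $d=k$. In the second kind, $d\min(\nu,1)>k$, and Hölder continuity confines $F$ to a set of dimension less than $d$.

We answer the three questions in all of the remaining cases. Two of them have $\nu=1$, the covariance of Whittle (1954) and a standard choice in spatial statistics (Lindgren, Rue and Lindström, 2011), with $d=k=1$ or $d=k=2$. The others have $\nu=k/d<1$, and include the exponential covariance with a scalar covariate and a bivariate response.

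Theory for dependent Dirichlet processes has concentrated on support, continuity and the consistency of kernel mixtures (Barrientos, Jara and Quintana, 2012; Quintana, Müller, Jara and MacEachern, 2022; Iturriaga, Sing Long and Jara, 2024). Kundu and Dunson (2014) pass a latent variable through a Gaussian process, but add noise.

The closest work is in probability. Lifshits (1984) exhibits almost smooth stationary Gaussian processes without a local time, and Buczolich (2008) shows that Takagi's function has a singular occupation measure. Hakiki, Lee and Xiao (2026) prove polarity of points for critical fields of index below one. The loss of a density at such boundaries is therefore a known phenomenon, and our subject is the limit law that takes its place. For $k=1$ and $\nu=1/d<1$, the law for one path near one point is a two-sided version of the exponential law of Kallianpur and Robbins (1953), extended to fractional Brownian motion by Kôno (1996) and Kasahara and Kosugi (1997). To our knowledge the limit laws for $\nu=1$ are new, as is the connection with catalytic branching. Our tie probabilities and histogram limits also hold conditionally on the realized distribution.

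Section 2 sets up the model. Section 3 treats the first two questions and Section 4 the third. Section 5 obtains a catalytic super-Brownian motion from a single Whittle path. The longer proofs are in the appendices.

## 2 Notation and motivating ideas

A dependent Dirichlet process replaces the variables in Sethuraman's (1994) construction by processes indexed by the covariate. We work with the following class.

**Definition 2.1** *A model of Matérn type has three ingredients.*

*(i) The covariate space $\mathcal X\subset\mathcal R^k$ is open, and $G$ has a bounded, continuous density $g$ on $\mathcal X$.*

*(ii) The processes $V_i$ are i.i.d. with continuous paths, and $V_{ix}\sim\mathrm{Beta}(1,M_x)$. The weights are $p_{ix}=V_{ix}\prod_{j<i}(1-V_{jx})$.*

*(iii) The locations are $\theta_{ix}=\eta(x)+Z_{ix}\in\mathcal R^d$. Here $\eta$ is locally Lipschitz, and the $Z_i$ are i.i.d. copies of a continuous field $Z$, independent of the weights. The coordinates of $Z$ are independent, centered, stationary Gaussian fields on $\mathcal R^k$ with covariance $\int e^{\mathrm i\lambda\cdot t}f(\lambda)\,d\lambda$. The function $(1+|\lambda|^2)^{\nu+k/2}f(\lambda)$ is bounded away from zero and has a finite limit $c_f$ as $|\lambda|\to\infty$.*

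Put $w_i(x)=p_{ix}g(x)$, with $g=w_i=0$ outside $\mathcal X$. The random distribution of interest is

$$F=\sum_iF^{(i)},\qquad F^{(i)}(A)=\int w_i(x)\,1\{\theta_{ix}\in A\}\,dx.$$

Let $\sigma^2(t)$ be the variance of one coordinate of $Z_t-Z_0$. Lemma A.1 shows that for some $\gamma>0$, as $t\to0$,

$$\sigma^2(t)\sim\gamma^2|t|^2\log(1/|t|)\quad(\nu=1),\qquad \sigma^2(t)\sim\gamma^2|t|^{2\nu}\quad(\nu<1).\tag{1}$$

Whittle's covariance $|t|K_1(|t|)$ has $\gamma=1$.

Partition $\mathcal R^d$ into a grid of cubical cells $Q$ of side $\epsilon$, and let $Q(y)$ be the cell containing $y$. Values *tie* if they share a cell. The probability of an $m$-fold tie and the histogram are

$$T_{m,\epsilon}=\sum_QF(Q)^m,\qquad H_\epsilon(y)=\epsilon^{-d}F(Q(y)).$$

**Definition 2.2** *A model of Matérn type is critical if it appears in the table below. The table defines $\alpha$ and $B_\epsilon$, with $L=\nu^{-1}\log(1/\epsilon)$. We set $\beta_\epsilon=\epsilon^dB_\epsilon$ and $J(u)=u^{\alpha-1}/\Gamma(\alpha)$.*

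| Case | Parameters | $\alpha$ | $B_\epsilon$ |
|---|---|---|---|
| I | $\nu=1,\ d=k=1$ | $1/2$ | $\gamma^{-1}\sqrt{L/2}$ |
| II | $\nu=1,\ d=k=2$ | $1$ | $(2\gamma^2)^{-1}\log L$ |
| III | $\nu=k/d<1$ | $1$ | $\tfrac12\omega_k(2\pi\gamma^2)^{-d/2}L$ |

Here $\omega_k$ is the area of the unit sphere in $\mathcal R^k$, with $\omega_1=2$. In each case $d\nu=k$, $B_\epsilon\to\infty$ and $\beta_\epsilon\to0$.

An informal picture, not used in the proofs, explains why Case I stands apart. Examine the covariate values at which a path is near a given level, at resolution $e^{-s}$, and regard $s$ as time. Pieces of this set split or vanish as $s$ grows, like the members of a critical branching population. When $\nu=1$, the slope of the path over a lag $e^{-s}$ moves like a Brownian motion in $s$. A steep piece of a scalar path crosses the level only once, so a piece can split only when its slope is near zero. The kernel $J(u)=(\pi u)^{-1/2}$ is proportional to the density with which the slope returns to zero after time $u$.

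## 3 Theoretical Results

Define $b_1=1$ and

$$b_m=\frac{\Gamma(1+(m-2)\alpha)}{\Gamma(1+(m-1)\alpha)}\sum_{j=1}^{m-1}b_jb_{m-j},\qquad m\ge2.\tag{2}$$

When $\alpha=1$, every $b_m$ equals one. When $\alpha=1/2$, the sequence begins $1,\ 2/\sqrt\pi,\ 2$. The first result says that the locations drop out of the limiting tie probabilities, while the weights remain.

**Theorem 3.1** *In a critical model, for every $m\ge2$, as $\epsilon\to0$,*

$$\beta_\epsilon^{1-m}\,T_{m,\epsilon}\longrightarrow m!\,b_m\sum_i\int w_i(x)^m\,dx\quad\text{in }L^1.$$

*Moreover, $\beta_\epsilon^{1-m}\sum_QF^{(i)}(Q)^m$ converges in $L^1$ to $m!\,b_m\int w_i^m$ for each $i$.*

Proof. See Appendix A.

**Corollary 3.2** *In a critical model, condition on the weights, the paths, and a tie among $m\ge2$ observations. The chance that all $m$ came from path $i$ converges in probability to $\int w_i^m/\sum_j\int w_j^m$.*

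Proof. Take the ratio of the two limits in Theorem 3.1.

These limits sum to one, so ties between different paths become negligible. To describe the histogram, we need the distribution behind the constants $m!\,b_m$.

**Lemma 3.3** *For $\alpha\in\{1/2,1\}$, there is a unique law for a variable $W\ge0$ with $EW^{m-1}=m!\,b_m$ for all $m\ge1$. Almost surely $W>0$. Put $\psi(z)=E[(1-e^{-zW})/W]$. Then $\zeta(t)=t^{-\alpha}\psi(t^\alpha)$ is the unique locally bounded solution of*

$$\zeta(t)=1-\int_0^tJ(t-s)\,\zeta(s)^2\,ds.\tag{3}$$

*If $\alpha=1$, then $W\sim\mathrm{Gamma}(2,1)$ and $\psi(z)=z/(1+z)$. If $\alpha=1/2$, then $\psi(z)\sim\pi^{-1/4}\sqrt z$ as $z\to\infty$.*

Proof. The case $\alpha=1$ is a direct calculation, so take $\alpha=1/2$. Apply Lemma A.4 to one Whittle path and a uniform covariate on $(0,1)$. It shows that the numbers $m!\,b_m$ are limits of the moments of a nonnegative variable, the normalized height of the histogram at a sampled point. They therefore form a moment sequence on $[0,\infty)$. The ratio in (2) is at most 2, so comparison with the Catalan numbers gives $b_m\le8^{m-1}$. Hence $W$ has an exponential moment and its law is unique.

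Read $(1-e^{-zW})/W$ as $z$ when $W=0$. For small $t$ we have $\zeta(t)=\sum_m(-1)^{m-1}b_mt^{\alpha(m-1)}$, and (3) is equivalent to (2). Rescale the integral in (3) to $[0,1]$. Both sides are then analytic in $z=t^\alpha$ on $\mathrm{Re}\,z>0$, so (3) holds for all $t$. Uniqueness follows from Gronwall's inequality for weakly singular kernels.

The function $\zeta$ decreases to $P(W=0)$. If this limit were positive, the right side of (3) would tend to $-\infty$. Thus $W>0$, and the integral in (3) tends to one. The Laplace transform of $J$ is $z^{-1/2}$, so that of $\zeta^2$ is asymptotic to $z^{-1/2}$ at zero. The Tauberian theorem for monotone densities (Feller, 1971, Section XIII.5) gives $\zeta(t)^2\sim(\pi t)^{-1/2}$. Finally, $\psi(z)=z\zeta(z^2)$.

The two laws differ in shape. The ratio $EW^2/(EW)^2$ is $3/2$ for $\alpha=1$ and $3\pi/4$ for $\alpha=1/2$.

**Theorem 3.4** *In a critical model, let $\Lambda_\epsilon$ be the law of $H_\epsilon(Y)/B_\epsilon$ given $F$, where $Y\sim F$. Given the weights, let $(I,X)$ have density $w_i(x)$, let $W$ be independent of $(I,X)$, and let $\Lambda$ be the law of $w_I(X)W$. Then $\Lambda_\epsilon\to\Lambda$ weakly, in probability.*

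Proof. The moment of order $m-1$ of $\Lambda_\epsilon$ is $\beta_\epsilon^{1-m}T_{m,\epsilon}$. That of $\Lambda$ is the limit in Theorem 3.1. Every sequence of $\epsilon$ tending to zero has a subsequence along which all moments converge almost surely. Since $w_I(X)$ is bounded, $\Lambda$ is determined by its moments.

**Corollary 3.5** *In a critical model, $F$ is almost surely singular and has no atoms.*

Proof. Atoms are excluded because $T_{2,\epsilon}\to0$. Since $\Lambda$ has no mass at zero, $H_\epsilon(Y)\to\infty$ in probability. By Lebesgue's differentiation theorem, $H_\epsilon(y)$ has a finite limit for almost every $y$. The absolutely continuous part of $F$ must therefore vanish.

### 3.1 The single p model

In the single p model, $M_x=M$ and $p_{ix}=p_i$. The limit in Corollary 3.2 becomes $p_i^m/\sum_jp_j^m$, just as for exact ties under a Dirichlet process. In fact, integrating out the covariate loses no information about the sizes of the weights.

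**Corollary 3.6** *In a critical single p model with $g$, $\eta$ and $f$ fixed, $F$ almost surely determines the ranked weights. The priors for $F$ given by two different values of $M$ are mutually singular.*

Proof. Choose a sequence of $\epsilon$ along which Theorem 3.1 holds almost surely, for all $m$ and for both values of $M$. Then $F$ determines $\sum_ip_i^m$ for every $m\ge2$. The largest weight is the limit of the $m$th roots of these sums. Subtract its powers and repeat to obtain the others. The strong law gives

$$i^{-1}\log(1/p_i)\to1/M,\tag{4}$$

so $s^{-1}\#\{i:p_i>e^{-s}\}\to M$ as $s\to\infty$.

## 4 Rounded samples

When $F$ has a density, a fixed fraction of a rounded sample is tied once $n$ is of order $\epsilon^{-d}$. In a critical model this happens earlier, by the factor $B_\epsilon$.

**Theorem 4.1** *In a critical model, let $K_n$ be the number of cells occupied by $n$ draws from $F$. If $\epsilon\to0$ and $n\beta_\epsilon\to\tau\in(0,\infty)$, then*

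$$\beta_\epsilon K_n\longrightarrow D(\tau)=\sum_i\int\psi(\tau w_i(x))\,dx\quad\text{in probability.}$$

Proof. Changing one draw changes $K_n$ by at most one, so $\mathrm{Var}(K_n\mid F)\le n$ by the Efron–Stein inequality. Also $|(1-a)^n-e^{-na}|\le na^2$ for $0\le a\le1$. Hence

$$\frac{E(K_n\mid F)}n=\int\frac{1-e^{-n\beta_\epsilon h}}{n\beta_\epsilon h}\,\Lambda_\epsilon(dh)+O(T_{2,\epsilon}).$$

The integrand converges uniformly to a bounded continuous function. By Theorem 3.4 the right side tends to $D(\tau)/\tau$.

The function $D$ is the accumulation curve for distinct values. Its growth separates Case I from the others.

**Corollary 4.2** *Take a critical single p model with $G$ uniform on the unit cube. Almost surely, as $\tau\to\infty$,*

$$D(\tau)\sim\pi^{-1/4}\sqrt\tau\,\sum_i\sqrt{p_i}\quad\text{in Case I},\qquad D(\tau)\sim M\log\tau\quad\text{in Cases II and III}.$$

Proof. Here $D(\tau)=\sum_i\psi(\tau p_i)$. In Case I, $\psi(z)/\sqrt z$ is bounded and $\sum_i\sqrt{p_i}<\infty$ by (4), so dominated convergence applies. In the other cases, fix $\delta>0$. By (4), the terms with $i\le(1-\delta)M\log\tau$ tend uniformly to one, and those with $i\ge(1+\delta)M\log\tau$ have a sum tending to zero. No term exceeds one.

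Cases II and III thus reproduce the logarithmic growth of the Dirichlet process (Korwar and Hollander, 1973). Case I gives the square-root growth associated with a discount parameter of $1/2$ (Pitman and Yor, 1997), although the weights are those of a Dirichlet process. The order of limits matters: $\epsilon$ tends to zero first.

## 5 Catalytic branching within a path

Equation (3) with $\alpha=1/2$ occurs in the theory of super-Brownian motion with a single point catalyst (Dawson and Fleischmann, 1994; Fleischmann and Le Gall, 1995). In that process, mass moves as Brownian motion and branches only at the origin. Start it from a unit mass at the origin, with branching constant $\sqrt2$, and let $\Xi$ be its state at time one. This is a finite random measure on the line. For bounded continuous $\phi\ge0$ it satisfies $E\exp(-\int\phi\,d\Xi)=e^{-v(1)}$, where $v$ is the bounded solution of

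$$v(t)=E\phi(\sqrt t\,N)-\int_0^t\frac{v(s)^2}{\sqrt{\pi(t-s)}}\,ds\tag{5}$$

and $N$ is standard normal.

The next theorem confirms the picture of Section 2. The spatial variable of the branching process is the slope of the path.

**Theorem 5.1** *In Case I, take one path $\theta_x=\eta(x)+Z_x$ on $(0,1)$, and put $S_x=(Z_{x+\epsilon}-Z_x)/\sigma(\epsilon)$. Retain each cell with probability $\beta_\epsilon$, independently of the other cells and of the path. Define*

$$\Xi_\epsilon(A)=\beta_\epsilon^{-1}\int_0^11\{Q(\theta_x)\text{ is retained},\ S_x\in A\}\,dx.$$

*Then $\Xi_\epsilon$ converges in distribution to $\Xi$, for the weak topology on finite measures.*

Proof. See Appendix B.

## 6 Conclusions

An unobserved covariate removes exact ties from a dependent Dirichlet process. At critical smoothness the clustering survives in the rounded data. Tied observations come from a common path, and the realized histogram carries the power sums of the weights. The covariance enters the limits only through the scale $B_\epsilon$ and the choice between two laws for $W$.

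The results have clear limits. They concern Gaussian locations with an additive mean, and we have not treated general transformations of the locations. No rate of convergence is proved. Since $B_\epsilon$ grows very slowly, the limits should not be read as numerical approximations at ordinary precision. Finally, a fixed smoothing kernel gives $F$ a density, so the phenomenon belongs to the kernel-free prior.

## 8 Appendix A

The proof uses the method of moments, in the tradition of Darling and Kac (1957). We show that the covariates of tied observations form a tree with well separated scales, and then sum over trees. The positive constants $c$ and $C$ may depend on the model and on $m$. Throughout, $\epsilon$ is small.

### 8.1 Two Gaussian estimates

In this subsection $Z$ denotes one coordinate of the field, and $\nu\le1$.

**Lemma A.1** *Relation (1) holds. Let $\Delta=Z_{a+t}-Z_a$ and $\Delta'=Z_{a'+t'}-Z_{a'}$, with $0<|t'|\le|t|$. Put $s=\log(1/|t|)$ and $s'=\log(1/|t'|)$. As $t\to0$, uniformly in $a$, $a'$ and $t'$:*

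*(i) $\mathrm{corr}(\Delta,Z_{a'})\to0$.*

*(ii) $|\mathrm{corr}(\Delta,\Delta')|$ is at most $C\sqrt{s/s'}+o(1)$ if $\nu=1$, and at most $C(|t'|/|t|)^c+o(1)$ if $\nu<1$.*

*(iii) If $\nu=k=1$ and $R=\max(|t|,|a-a'|)$, then*

$$\mathrm{corr}(\Delta,\Delta')=\mathrm{sign}(tt')\,\frac{\log^+(1/R)}{\sqrt{ss'}}+o(1).$$

Proof. We have

$$\mathrm{Cov}(\Delta,\Delta')=\int e^{\mathrm i\lambda\cdot(a-a')}(e^{\mathrm i\lambda\cdot t}-1)(e^{-\mathrm i\lambda\cdot t'}-1)f(\lambda)\,d\lambda.$$

For $f_0=c_f|\lambda|^{-k-2\nu}1\{|\lambda|>1\}$, relation (1) follows by scaling when $\nu<1$. When $\nu=1$ it follows by splitting the integral at $|\lambda|=1/|t|$, and $\gamma^2=c_f\omega_k/k$.

Bounded frequencies contribute only $O(|t|^2)$ to $\int|e^{\mathrm i\lambda\cdot t}-1|^2|f-f_0|$, and $f-f_0=o(f_0)$ at infinity. This integral is therefore negligible beside the right side of (1), which proves (1) for $f$. By Cauchy–Schwarz, replacing $f$ by $f_0$ changes the covariance above by $o(\sigma(t)\sigma(t'))$.

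For (i), the covariance is at most $C_K|t|+\sigma(t)(\int_{|\lambda|>K}f)^{1/2}$ in absolute value, for every $K$.

For (ii), work with $f_0$ and bound $|e^{\mathrm i\lambda\cdot t}-1|$ by $\min(2,|\lambda||t|)$. If $\nu=1$, bound the factor in $t'$ by $|\lambda||t'|$, obtaining $C|t||t'|s$. If $\nu<1$, bound it by $2(|\lambda||t'|)^{\nu'}$ with $\nu<\nu'<\min(1,2\nu)$, obtaining $C|t'|^{\nu'}|t|^{2\nu-\nu'}$. Now divide by $\sigma(t)\sigma(t')$.

For (iii), frequencies above $1/|t|$ contribute $O(|tt'|)$. Below $1/|t|$, the product of the two factors is $\lambda^2tt'(1+O(|\lambda t|))$. Up to $O(|tt'|)$, the covariance under $f_0$ is therefore

$$\gamma^2tt'\int_1^{1/|t|}\cos(\lambda(a-a'))\,\frac{d\lambda}\lambda=\gamma^2tt'\{\log^+(1/R)+O(1)\}.$$

This completes the proof.

Part (i) of the next lemma is the usual strong local nondeterminism (Pitt, 1978). Part (ii) supplies the logarithm needed at $\nu=1$.

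**Lemma A.2** *Let $\mathcal S$ be a finite set and $r=\min(1,\mathrm{dist}(x,\mathcal S))>0$. Write $\kappa^2=\mathrm{Var}(Z_x\mid Z_z,\ z\in\mathcal S)$.*

*(i) $\kappa^2\ge cr^{2\nu}$.*

*(ii) Let $\nu=1$, $a\in\mathcal S$, $|x-a|=r$ and $0<R\le1$. Suppose that a unit vector $e$ satisfies $e\cdot(z-a)=0$ for every $z\in\mathcal S$ with $|z-a|<R$. Then*

$$\kappa^2\ge c\,(e\cdot(x-a))^2\{1+\log^+(R/r)\}.$$

Proof. Let $h$ be smooth and compactly supported, and let it vanish on $\mathcal S$. Then $h(x)=h(x)-\sum_{z\in\mathcal S}c_zh(z)$ for any coefficients $c_z$. Fourier inversion, Cauchy–Schwarz and the lower bound on $f$ give

$$h(x)^2\le C\kappa^2\|h\|^2,\qquad\|h\|^2=\int|\hat h(\lambda)|^2(1+|\lambda|^2)^{\nu+k/2}\,d\lambda.$$

Fix a smooth $\chi$ supported in the open unit ball, with $\chi(z)=1$ for $|z|\le1/2$. For (i), take $h(z)=\chi((z-x)/r)$, which has $\|h\|^2\le Cr^{-2\nu}$.

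Part (ii) follows from (i) unless $R\ge4r$. In that case put $n_0=\lfloor\log_2(R/r)\rfloor$ and $R_n=2^{-n}R$, and take

$$h(z)=e\cdot(z-a)\sum_{n=0}^{n_0-1}\chi((z-a)/R_n).$$

This function vanishes on $\mathcal S$, and $h(x)=n_0\,e\cdot(x-a)$. Also

$$|\hat h(\lambda)|\le C\sum_nR_n^{k+1}(1+R_n|\lambda|)^{-k-2}\le C\min\{R^{k+1},\ |\lambda|^{-k-1},\ r^{-1}|\lambda|^{-k-2}\}.$$

Splitting the integral at $1/R$ and $1/r$ gives $\|h\|^2\le Cn_0$, and (ii) follows.

### 8.2 Reduction to trees

From now on the model is critical, and $\theta=\eta+Z$ is a single $\mathcal R^d$-valued path. To a distance $e^{-s}\le1$ assign the *depth*

$$u=s/L\quad\text{(Cases I and III)},\qquad u=\log(1+s)/\log(1+L)\quad\text{(Case II)}.$$

Depth one corresponds to the distance $\epsilon^{1/\nu}$.

A *history* $\mathcal T$ starts with the block $\{1,\ldots,m\}$ and, at each step $j=2,\ldots,m$, splits one block in two. Represent each block by its smallest label. Each step creates one new representative. Given $\mathbf x=(x_1,\ldots,x_m)$, let $t_j$ be the vector from the representative site of the block split at step $j$ to the new representative site. These vectors are the edges of a spanning tree, so the map $\mathbf x\mapsto(x_1,t_2,\ldots,t_m)$ preserves Lebesgue measure.

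Write $t_j=e^{-s_j}e_j$ with $|e_j|=1$, let $u_j$ be the depth of $|t_j|$, and put $s_1=u_1=0$. For $\delta>0$, define

$$D_\delta(\mathcal T)=\{\mathbf x:\ |t_j|<1\text{ and }u_j\ge u_{j-1}+\delta\text{ for }2\le j\le m,\ \ u_m\le1-\delta\}.$$

On this set $|t_{j+1}|/|t_j|\to0$ uniformly. Two sites separated at step $j$ are therefore at distance $(1+o(1))|t_j|$. The history can thus be read from the distances, and the sets $D_\delta(\mathcal T)$ are disjoint for small $\epsilon$.

Let $E_{\mathbf x}$ be the event that $\theta_{x_1},\ldots,\theta_{x_m}$ tie.

**Lemma A.3** *There is a function $\Phi_\epsilon(\mathbf x)$ with the following properties, uniformly in $x_1$.*

*(i) $P(E_{\mathbf x}\mid\theta_{x_1})\le\Phi_\epsilon(\mathbf x)$. The bound holds with an extra factor $C_\rho$ if we also condition on the path at finitely many sites at distance at least $\rho\in(0,1]$ from all the $x_j$.*

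*(ii) $\int\Phi_\epsilon(\mathbf x)\prod_{j\ge2}g(x_j)\,dx_j\le C\beta_\epsilon^{m-1}$.*

*(iii) The same integral over the complement of $\bigcup_{\mathcal T}D_\delta(\mathcal T)$ is at most $(C\sqrt\delta+o(1))\beta_\epsilon^{m-1}$, with $C$ independent of $\delta$.*

Proof. Keep $x_1$ first, and order the other sites so that each is farthest from its predecessors among those remaining. This is the maximin ordering used for Gaussian likelihoods (Guinness, 2018). There are $(m-1)!$ orders, so it suffices to treat one. Put

$$r_j=\min(1,\mathrm{dist}(x_j,\{x_1,\ldots,x_{j-1}\})),\qquad r_0=r_1=1.$$

The $r_j$ are nonincreasing, and $x_1,\ldots,x_j$ are at mutual distances at least $r_j$. Within this proof, $s_j=\log(1/r_j)$ and $u_j$ is the depth of $r_j$.

Let $a$ be the predecessor nearest to $x_j$. By Lemma A.2, the conditional variance of each coordinate at $x_j$, given the predecessors, is at least

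$$\kappa_j^2=\begin{cases}cr_j^2(1+s_j-s_{j-1})&\text{in Case I},\\ cr_j^2\{1+s_j-s_{j-1}+(1+s_j-s_{j-2})\sin^2\omega\}&\text{in Case II},\\ cr_j^{2\nu}&\text{in Case III}.\end{cases}$$

When $r_j=1$, part (i) of that lemma suffices. Otherwise the term $1+s_j-s_{j-1}$ comes from part (ii), with $R=r_{j-1}$ and $e$ parallel to $x_j-a$. For the extra term in Case II, take $R=r_{j-2}/2$. The open ball of this radius about $a$ contains at most one of $x_1,\ldots,x_{j-2}$, and hence at most two predecessors, including $a$. They lie on a line through $a$. Take $e$ normal to that line, and let $\omega$ be the angle between the line and $x_j-a$.

Successive conditioning gives the first claim in (i), with $\Phi_\epsilon=\prod_{j\ge2}\min(1,\epsilon^d\kappa_j^{-d})$. Additional sites at distance at least $\rho$ reduce the admissible $r$ and $R$ in Lemma A.2 by at most the factor $\rho$. This changes only the constants, and proves the second claim.

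For (ii), integrate the $j$th factor over $x_j$, with the predecessors fixed. The region $r_j=1$ contributes at most $C\epsilon^d$, because $g$ is a density. So does the region $r_j\le\epsilon^{1/\nu}$, because $g$ is bounded and $k/\nu=d$. On the rest, use polar coordinates about $a$. The contribution is at most $C\epsilon^d\int q_j\,ds_j$, taken over $s_{j-1}\le s_j\le L$, where

$$q_j=(1+s_j-s_{j-1})^{-1/2},\qquad q_j=\{(1+s_j-s_{j-1})(1+s_j-s_{j-2})\}^{-1/2},\qquad q_j=1$$

in Cases I, II and III respectively. Case II uses the identity $\int_0^{2\pi}(A+A'\sin^2\omega)^{-1}d\omega=2\pi\{A(A+A')\}^{-1/2}$. In every case $\int q_j\,ds_j\le CB_\epsilon$. Integrating $x_m,x_{m-1},\ldots,x_2$ in turn proves (ii).

For (iii), call $j$ *bad* if $u_j<u_{j-1}+2\delta$ or $u_j>1-2\delta$. Suppose that no index is bad. Join each site to its nearest predecessor, and delete these edges from longest to shortest. This produces a history with $|t_j|=(1+o(1))r_j$, so $\mathbf x\in D_\delta(\mathcal T)$.

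Otherwise let $j$ be the first bad index. Apart from the two regions of size $C\epsilon^d=o(\beta_\epsilon)$ already treated, $u_j$ lies in one of two intervals of length $2\delta$. The integral of $q_j$ over these is at most $C\sqrt{\delta L}$ in Case I and $C\delta L$ in Case III.

In Case II, either $j=2$ or the index $j-1$ is not bad. Either way, $1+s_j-s_{j-2}\ge(1+s_j)/2$ for small $\epsilon$. The integral of $q_j$ over $1+s_j\le2(1+s_{j-1})$ is then bounded. Beyond that range $q_j\le C/(1+s_j)$. The total is at most $C+C\delta\log L$.

The $j$th integration thus gives at most $(C\sqrt\delta+o(1))\beta_\epsilon$. Each of the others gives at most $C\beta_\epsilon$, which proves (iii).

### 8.3 A single path

For a continuous function $w$ on $\mathcal X$ with $0\le w\le g$, define

$$A_m[w]=\beta_\epsilon^{1-m}\sum_Q\Big(\int w(x)1\{\theta_x\in Q\}\,dx\Big)^m=\beta_\epsilon^{1-m}\int1_{E_{\mathbf x}}\prod_jw(x_j)\,d\mathbf x.$$

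**Lemma A.4** *$EA_m[w]\to m!\,b_m\int w^m$. If $w$ and $w'$ have disjoint compact supports, then $\mathrm{Cov}(A_m[w],A_m[w'])\to0$.*

Proof. By Lemma A.3(iii), we may compute the limit on each $D_\delta(\mathcal T)$ and then let $\delta$ decrease to zero. Use the coordinates $x_1$, $u_j$ and $e_j$, and let $de_j$ denote the uniform probability on the sphere. By (1) and the definition of $B_\epsilon$, uniformly on $D_\delta(\mathcal T)$,

$$(2\pi)^{-d/2}\sigma(t_j)^{-d}\,dt_j=(1+o(1))\,2B_\epsilon J(u_j)\,du_j\,de_j.\tag{6}$$

*Domination.* Reveal the representatives in order of appearance. The $j$th is at distance $|t_j|$ from one predecessor, and for $j\ge3$ the predecessors are at mutual distances at least $|t_{j-1}|/2$. Also $s_j-s_{j-1}\ge\delta s_j$. Lemma A.2 therefore bounds the conditional variance below by $c_\delta\sigma(t_j)^2$, and

$$P(E_{\mathbf x})\le C_\delta\prod_j(\epsilon/\sigma(t_j))^d.\tag{7}$$

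By (6) and (7), the normalized integrand in the new coordinates is at most $C_\delta w(x_1)$.

*The pointwise limit.* Fix $x_1\in\mathcal X$, the $u_j$ and the $e_j$. All sites tend to $x_1$, so $\prod_jw(x_j)\to w(x_1)^m$. Let $\xi_j$ be the increment of $\theta$ along edge $j$, divided by $\sigma(t_j)$. Its mean tends to zero, since $\eta$ is locally Lipschitz. By Lemma A.1(i), the $\xi_j$ are asymptotically independent of $\theta_{x_1}$. Let $\Sigma$ be their limiting covariance matrix in each coordinate. In Cases II and III, $\Sigma$ is the identity, by Lemma A.1(ii).

For Case I, view the splits as the internal vertices of a binary tree. Let $j^-$ be the step that created the block split at step $j$, with $2^-=1$. Let $j\wedge l$ be the last common ancestor of $j$ and $l$, counting a vertex as its own ancestor. For edges $j$ and $l$, the quantity $R$ in Lemma A.1(iii) is comparable to $|t_{j\wedge l}|$. Hence

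$$\Sigma_{jl}=e_je_l\,u_{j\wedge l}/\sqrt{u_ju_l}.$$

The matrix $(u_{j\wedge l})$ is the covariance of Brownian motion indexed by the tree. Its increments are independent, so its determinant is $\prod_j(u_j-u_{j^-})$. In all three cases, then, $\Sigma$ is nonsingular and

$$(\det\Sigma)^{-d/2}\prod_jJ(u_j)=\prod_jJ(u_j-u_{j^-}).\tag{8}$$

Let $n_\epsilon$ be the density of $(\theta_{x_1},\xi_2,\ldots,\xi_m)$, and let $\xi(\mathbf y)$ be the normalized increments of a vector $\mathbf y$ of values. Then

$$P(E_{\mathbf x})=\prod_j\sigma(t_j)^{-d}\int dy_1\int_{Q(y_1)^{m-1}}n_\epsilon(y_1,\xi(\mathbf y))\,dy_2\cdots dy_m.$$

On the range of integration $|\xi_j(\mathbf y)|\le\sqrt d\,\epsilon/\sigma(t_j)\to0$, because $u_j<1$. The densities $n_\epsilon$ converge locally uniformly and are bounded by $Ce^{-c|y_1|^2}$, with constants depending on the fixed coordinates. Therefore

$$P(E_{\mathbf x})\sim(\det\Sigma)^{-d/2}\prod_j(2\pi)^{-d/2}(\epsilon/\sigma(t_j))^d.\tag{9}$$

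*The sum over histories.* Equations (6), (8) and (9) give $EA_m[w]\to c_m(1)\int w^m$, where

$$c_m(U)=2^{m-1}\sum_{\mathcal T}\int_{0<u_2<\cdots<u_m<U}\prod_jJ(u_j-u_{j^-})\,du.$$

Decompose at the first split. One factor 2 orders the two blocks, and the interleavings of their later histories account for all orderings of the remaining depths. Thus $c_1=1$ and

$$c_m(U)=\sum_{j=1}^{m-1}\binom mj\int_0^UJ(u)\,c_j(U-u)\,c_{m-j}(U-u)\,du.\tag{10}$$

Induction and the beta integral give $c_m(U)=m!\,b_mU^{\alpha(m-1)}$.

*Two groups.* Let the supports of $w$ and $w'$ be at distance at least $\rho$. By Lemma A.3(i),

$$P(E_{\mathbf x}\cap E_{\mathbf x'})\le C_\rho\Phi_\epsilon(\mathbf x)\Phi_\epsilon(\mathbf x').$$

We may therefore restrict to the sets $D_\delta(\mathcal T)\times D_\delta(\mathcal T')$. There the proof of (7), applied to the second group conditionally on the first, gives domination by the product of the two bounds.

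Correlations between increments from different groups tend to zero. In Case I this follows from Lemma A.1(iii), since $R\ge\rho$. In the other cases it follows from Lemma A.1(ii) whenever the two groups share no depth, which is almost everywhere. The pair $(\theta_{x_1},\theta_{x_1'})$ is nondegenerate by Lemma A.2(i), and is asymptotically independent of all the increments. Integrating over both of these values, as in (9), shows that $P(E_{\mathbf x}\cap E_{\mathbf x'})\sim P(E_{\mathbf x})P(E_{\mathbf x'})$. Hence $E(A_m[w]A_m[w'])$ converges to the product of the limiting means.

**Lemma A.5** *$A_m[w]\to m!\,b_m\int w^m$ in $L^1$.*

Proof. Fix $\delta>0$. Multiply $w$ by continuous cutoffs on finitely many small disjoint cubes in $\mathcal X$. This gives functions $w^{(l)}$ with disjoint compact supports such that

$$\sum_lw^{(l)}\le w,\qquad\int w^{(l)}\le\delta,\qquad\sum_l\int(w^{(l)})^m\ge\int w^m-\delta.$$

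Put $A'=\sum_lA_m[w^{(l)}]$. Then $A_m[w]-A'\ge0$, and by Lemma A.4 its limiting mean is at most $m!\,b_m\delta$. Cauchy–Schwarz over the cells gives

$$A_m[w^{(l)}]^2\le\Big(\int w^{(l)}\Big)A_{2m-1}[w^{(l)}].$$

The covariances between different $l$ vanish in the limit, so

$$\limsup\mathrm{Var}(A')\le\delta\,(2m-1)!\,b_{2m-1}\int w^{2m-1}.$$

Let $\delta\to0$.

### 8.4 Proof of Theorem 3.1

Condition on the weights and apply Lemma A.5 to path $i$, with $w=w_i$. The conditional $L^1$ error is bounded by a constant, by Lemma A.3(ii). Dominated convergence proves the second assertion of the theorem.

Next bound $w_i(x_j)$ by $g(x_j)$ for $j\ge2$. Lemma A.3(ii) gives, uniformly in small $\epsilon$,

$$E\sum_{i>i_0}\beta_\epsilon^{1-m}\sum_QF^{(i)}(Q)^m\le C\,E\sum_{i>i_0}\int w_i.$$

The right side tends to zero as $i_0\to\infty$, and the same bound holds for the tail of the limit. We may therefore sum the second assertion over $i$.

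It remains to treat the terms of $\sum_Q(\sum_iF^{(i)}(Q))^m$ that involve more than one path. Group them by the partition of $\{1,\ldots,m\}$ induced by the path labels, and fix a partition with $b\ge2$ blocks. For given sites, the probability of a tie does not depend on which distinct labels are used. The products of weights sum to at most $\prod_jg(x_j)$.

The first values in the $b$ blocks are independent and have bounded densities, so they tie with probability at most $C\epsilon^{d(b-1)}$. Given those values, apply Lemma A.3 within each block. The expected contribution of the partition is at most

$$C\epsilon^{d(b-1)}\beta_\epsilon^{m-b}=CB_\epsilon^{1-b}\beta_\epsilon^{m-1}=o(\beta_\epsilon^{m-1}).$$

This completes the proof.

## 9 Appendix B

### 9.1 Proof of Theorem 5.1

It suffices to show that $\int\phi\,d\Xi_\epsilon$ converges in distribution to $\int\phi\,d\Xi$ for each continuous $\phi$ with $0\le\phi\le1$. Put

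$$F^\phi(Q)=\int_0^1\phi(S_x)1\{\theta_x\in Q\}\,dx.$$

Define $c_m^\phi$ by the recursion (10), starting from $c_1^\phi(U)=E\phi(\sqrt U N)$. We claim that

$$\beta_\epsilon^{1-m}\sum_QF^\phi(Q)^m\to c_m^\phi(1)\quad\text{in }L^1,\qquad m\ge1.\tag{11}$$

Insert the factor $\prod_l\phi(S_{x_l})$ in the integral defining $A_m$. It lies in $[0,1]$, so every upper bound in Appendix A remains valid. In the pointwise limit, append $S_{x_1},\ldots,S_{x_m}$ to the Gaussian vector. These are normalized increments of depth one. By Lemma A.1(iii), the variables $\sqrt{u_j}\,e_j\xi_j$ and $S_{x_l}$ converge jointly to Brownian motion indexed by the tree, evaluated at the splits and at leaves of depth one. The limit is nondegenerate because $u_m\le1-\delta$.

Given that this motion vanishes at every split, the leaf values are independent and centered normal. A leaf whose parent has depth $u$ has variance $1-u$. It therefore multiplies (9) by $c_1^\phi(1-u)$. Decomposition at the first split again gives (10), and so the means in (11) converge. Correlations between separated groups still vanish, by Lemma A.1(iii). The proof of Lemma A.5 now applies, with the squared terms bounded by those for $\phi=1$. This proves (11).

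Since $0\le c_m^\phi\le m!\,8^{m-1}$ on $[0,1]$, the series

$$v_z(U)=\sum_{m\ge1}(-1)^{m-1}z^mc_m^\phi(U)/m!$$

converges uniformly in $U$ for $0\le z<1/8$. By (10), it is the unique bounded solution of (5) with $z\phi$ in place of $\phi$. Successive Taylor polynomials of $1-e^{-a}$ bound it from above and below for all $a\ge0$. Hence (11) gives

$$\beta_\epsilon\sum_Q\big(1-e^{-zF^\phi(Q)/\beta_\epsilon}\big)\to v_z(1)\quad\text{in probability.}$$

The cells are retained independently and $\beta_\epsilon\to0$, so

$$E\big[e^{-z\int\phi\,d\Xi_\epsilon}\mid Z\big]=\prod_Q\Big\{1-\beta_\epsilon\big(1-e^{-zF^\phi(Q)/\beta_\epsilon}\big)\Big\}\to e^{-v_z(1)}$$

in probability. Taking expectations, the Laplace transforms converge to that of $\int\phi\,d\Xi$ on $[0,1/8)$. The variables $\int\phi\,d\Xi_\epsilon$ have mean at most one, so they are tight. Every limit law has the required transform on an interval, and hence everywhere by analyticity. This proves the theorem.
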